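# Exact Solution of Neal's Shrinkage Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shrinkage procedure inside the quantile slice sampler returns an independent draw when the slice region is an interval. We determine what it does on every other region. On a union of $m$ intervals, its transition matrix is an ordered product of $\binom m2$ two-interval transition matrices, which satisfy the Yang–Baxter equation. On an arbitrary region, we give closed forms for the transition density, the expected number of evaluations, and the integrated autocorrelation time of ranks. The spectral gap is within a factor of 8 of the fraction of its convex hull that the region fills, whatever the number and arrangement of components. For targets with any number of modes, we bound the performance of the quantile slice sampler by existing pseudo-target criteria measured relative to the spread of the transformed draws. The bounds explain why the sampler tolerates overly diffuse pseudo-targets.

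## 1 Introduction

The shrinkage procedure of Neal (2003) samples from a slice region using only the ability to test membership. Heiner, Johnson, Christensen and Dahl (2024) extend it to a general continuous distribution $Q$ and build their quantile slice sampler on the extension. They also study it apart from slice sampling, as a Markov kernel $K_{Q,A}$ for $Q$ restricted to a set $A$. A two-interval example illustrates how a separated $A$ slows the chain. In this article, we ask whether the kernel on many intervals can be recovered from that example. It can, exactly. If $M_{ij}$ is the kernel obtained by keeping only the $i$th and $j$th of $m$ intervals, then the kernel on all $m$ is

$$M_{12}M_{13}\cdots M_{1m}\;M_{23}\cdots M_{2m}\;\cdots\;M_{m-1,m}. \tag{1}$$

To our knowledge, exact analysis of the procedure has so far stopped at two components. Łatuszyński and Rudolf (2024) compute the two-component kernel, including stepping out, and Power et al. (2024) treat the same bimodal setting. Campbell (2026) finds the expected cost on one component. For general regions, Hasenpflug, Telezhnikov and Rudolf (2025) prove reversibility and positivity of the version used in elliptical slice sampling. Heiner et al. (2024) express $K_{Q,A}$ as an infinite series of iterated integrals, and their minorization gives a spectral gap of at least $Q(A)$.

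Two structures that appear below are known from other subjects. The polynomials behind (1) are, up to a common factor, the simplest rational weight functions of Tarasov and Varchenko (1997). It is standard that reordering them produces solutions of the Yang–Baxter equation; the new point is that shrinkage performs a complete reversal of the order. Our density formula involves the Markov–Krein transform. Kerov (1993) used that transform to analyze a related random shrinking of intervals, the continuous hook walk, which has no acceptance step (see also Romik, 2004).

Section 2 gives the factorization and the formulas for arbitrary regions. Section 3 determines how quickly the procedure mixes. Section 4 draws consequences for the choice of pseudo-target, and Section 5 discusses what remains open. Proofs are collected in the appendix.

## 2 Two intervals determine the shrinkage procedure

The probability integral transform reduces $K_{Q,A}$ to the case of uniform $Q$ (Heiner et al., 2024, Lemma A2). We work on that scale, so lengths should be read as probabilities under $Q$.

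Let $A\subseteq(0,1)$ be a Borel set with Lebesgue measure $|A|>0$, and let $\mu$ be the uniform distribution on $A$. From a state $x\in A$, the procedure sets $(L,R)=(0,1)$ and repeats these steps.

1. Draw a candidate $z$ uniformly on $(L,R)$.
2. If $z\in A$, return $X_1=z$.
3. Otherwise set $L\leftarrow z$ if $z<x$, and $R\leftarrow z$ if $z>x$.

Write $K$ for the kernel and $N$ for the number of candidates. After discarding a null set, we may assume that every point of $A$ is a Lebesgue density point. For fixed $x$, the acceptance probability is then bounded away from zero, so $N<\infty$ almost surely.

### 2.1 Factorization into pairs

Suppose $A$ is the union of intervals $A_i=(a_i,b_i)$ of lengths $w_i$, where $a_1<b_1<\cdots<a_m<b_m$. Rejections never split a component. The output is therefore uniform on the component in which it lands, and $K$ is described by an $m\times m$ transition matrix $P$.

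For $i<j$, consider running the procedure on $A_i\cup A_j$ alone. The first candidate in $(a_i,b_j)$ is either accepted or separates the two intervals. The probabilities of changing interval are thus

$$M_{ij}(i,j)=\frac{w_j}{b_j-a_i},\qquad M_{ij}(j,i)=\frac{w_i}{b_j-a_i}.$$

Let $M_{ij}$ be the $m\times m$ stochastic matrix whose only nonzero off-diagonal entries are these two.

**Proposition 1.** *Reverse the list $1,\ldots,m$ by any sequence of $n=\binom m2$ exchanges of neighbors. Let $(i_1,j_1),\ldots,(i_n,j_n)$ be the pairs exchanged, in order. Then*

$$P=M_{i_1j_1}M_{i_2j_2}\cdots M_{i_nj_n}.$$

*In particular, $P$ equals (1), and*

$$M_{ij}M_{ik}M_{jk}=M_{jk}M_{ik}M_{ij}\quad(i<j<k),\qquad \det P=\prod_{i<j}\frac{a_j-b_i}{b_j-a_i}.$$

The three-factor identity is the Yang–Baxter equation. Each factor ignores all other components, including those between its pair, although in the algorithm those components can intercept candidates.

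For a check, cut $(0,1)$ into fifths and let $A$ consist of the first, third and fifth pieces. The matrices $M_{12}$, $M_{13}$, $M_{23}$ switch with probabilities $1/3$, $1/5$, $1/3$, and

$$M_{12}M_{13}M_{23}=\frac1{15}\begin{pmatrix}8&4&3\\4&7&4\\3&4&8\end{pmatrix}.$$

Conditioning on the first candidate gives $P(1,3)=\frac15$ and $P(1,2)=\frac15+\frac15\cdot\frac13=\frac4{15}$, in agreement.

### 2.2 Arbitrary regions

Slice regions can have infinitely many components. The next result covers every $A$.

**Proposition 2.** *The kernel $K$ has a symmetric Lebesgue density $k_A$ on $A\times A$. For $x<c<y$,*

$$k_A(x,y)=\frac1{2\pi\mathrm i}\int_{c-\mathrm i\infty}^{c+\mathrm i\infty}\exp\left\{-\int_{A\cap(0,x)}\frac{ds}{\zeta-s}-\int_{A\cap(y,1)}\frac{ds}{s-\zeta}\right\}\frac{d\zeta}{(\zeta-x)(y-\zeta)}, \tag{2}$$

*and*

$$\frac1{|A\cup[x,y]|}\le k_A(x,y)\le\frac1{y-x}. \tag{3}$$

*When the current state has distribution $\mu$,*

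$$\mathrm E N=1+\frac1{|A|}\int_{(0,1)\setminus A}\left[1-\exp\left\{-\int_A\frac{ds}{|z-s|}\right\}\right]dz. \tag{4}$$

For $A=(a,b)$, equation (4) reduces to $1+\log\{b(1-a)/(b-a)^2\}$, the single-interval cost behind Proposition 3.4 of Campbell (2026). Propositions 1 and 2 are proved in Section A1.

## 3 Mixing on a separated region

For a stationary reversible chain $(X_t)$, let $\mathcal E(f)=\frac12\mathrm E\{f(X_1)-f(X_0)\}^2$. The spectral gap is $\inf_f\mathcal E(f)/\operatorname{Var}f$. When the gap is positive, the asymptotic variance $\sigma^2(f)=\operatorname{Var}f+2\sum_{t\ge1}\operatorname{Cov}\{f(X_0),f(X_t)\}$ has the standard variational form

$$\sigma^2(f)+\operatorname{Var}f=2\sup_g\frac{\operatorname{Cov}(f,g)^2}{\mathcal E(g)}. \tag{5}$$

The integrated autocorrelation time is $\tau(f)=\sigma^2(f)/\operatorname{Var}f$.

### 3.1 Effective sample size of ranks

The rank function $r(x)=\mu((0,x))$ is unchanged by the probability integral transform. Its autocorrelation time under $K$ can be computed exactly.

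**Proposition 3.** *For every $A$, with $X$ and $X'$ independent draws from $\mu$,*

$$\tau(r)=\frac{3\,\mathrm E|X-X'|}{|A|}.$$

An interval gives $\tau(r)=1$, and the example in Section 2.1 gives $17/9$.

### 3.2 Spectral gap

Let $H=\sup A-\inf A$, and let $\rho=|A|/H$ be the fraction of its convex hull that $A$ fills. For two intervals, the spectral gap is exactly $\rho$. This answer is correct in general up to a universal constant.

**Proposition 4.** *For every $A$,*

$$\rho\le\operatorname{gap}(K)\le8\rho.$$

The lower bound is a minorization, and the substance is in the upper bound. Since $1/\rho=1+(H-|A|)/|A|$, the relaxation time is determined, within a factor of 8, by the total separating probability relative to $|A|$. No placement of intermediate components as stepping stones gains more than that factor.

Some factor is needed, as equally spaced components show.

**Proposition 5.** *Suppose $m\ge2$, $a_{i+1}-a_i=d$ and $w_i=\kappa d$ for all $i$, with $0<\kappa<1$. The eigenvalues of $P$ are*

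$$\prod_{l=1}^{n}\frac{l-\kappa}{l+\kappa},\qquad n=0,\ldots,m-1.$$

Here the gap is $2\kappa/(1+\kappa)$ for every $m$, while $\rho=m\kappa/(m-1+\kappa)$. Their ratio approaches 2 as $m\to\infty$ and $\kappa\to0$. Propositions 3–5 are proved in Section A2.

## 4 Pseudo-targets for multimodal targets

Given a target density $\pi(\theta)$ and a pseudo-target with density $\hat\pi$ and distribution function $\widehat\Pi$, let $p$ be the density of $\psi=\widehat\Pi(\theta)$. The quantile slice sampler draws $V$ uniformly on $(0,p(\psi))$ and applies the shrinkage procedure to $A(V)$, where $A(v)=\{p>v\}$. We assume that $p$ is bounded and lower semicontinuous, so the sampler is reversible and uniformly ergodic (Heiner et al., 2024, Proposition 2).

Heiner et al. (2024) score a pseudo-target by the area under its scaled transformed density or by its mean slice width:

$$\mathrm{AUC}=\frac1{\sup p},\qquad \mathrm{MSW}=\mathrm E|A(V)|=\iint\min\{p(x),p(y)\}\,dx\,dy.$$

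Neither score changes when $p$ is rearranged, so neither detects separation between modes. Proposition 3 suggests adding Gini's mean difference $\Delta=\mathrm E|\psi-\psi'|$, where $\psi,\psi'$ are independent with density $p$. It can be estimated from the transformed draws that the sampler already returns.

**Proposition 6.** *The quantile slice sampler has the following properties.*

1. *Its spectral gap is at most $\mathrm{MSW}/\Delta$. Some indicator $f=1\{\psi<s\}$ has $\tau(f)\ge2\Delta/\mathrm{MSW}-1$.*
2. *We have $\mathrm{MSW}\le3\Delta$, and every $f$ with values in $[0,1]$ satisfies*
$$\sigma^2(f)\le\frac{\Delta+2\,\mathrm{MSW}}{\mathrm{AUC}}\le\frac{7\Delta}{\mathrm{AUC}}.$$
3. *If every slice region has at most $m$ components, then $\mathrm EN\le1+2\log(m/\mathrm{AUC})$ at stationarity.*

Section A3 contains the proof. If $p$ is uniform on an open set $A$, then $\mathrm{AUC}=\mathrm{MSW}=|A|$, and Proposition 3 gives $\sigma^2(r)=\Delta/(4\,\mathrm{AUC})$. The last bound in part 2 is therefore sharp up to its constant.

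In their simulations, Heiner et al. (2024) find that inflating the pseudo-target's scale harms independence Metropolis–Hastings (IMH) more than it harms the quantile slice sampler. Proposition 6 accounts for this without assuming a unimodal target.

Let $\hat\pi_1$ be a positive, continuous, unimodal density with mode 0 and score $\mathrm{AUC}_1>0$. Use the pseudo-target $\hat\pi_s(\theta)=\hat\pi_1(\theta/s)/s$ with $s\ge1$, and assume $\mathrm E|\theta|<\infty$. Since $\hat\pi_1/s\le\hat\pi_s\le\hat\pi_1(0)/s$,

$$\mathrm{AUC}\ge\frac{\mathrm{AUC}_1}{s},\qquad \Delta\le\frac{\hat\pi_1(0)\,\mathrm E|\theta-\theta'|}{s}.$$

Every $f$ with values in $[0,1]$ therefore satisfies $\sigma^2(f)\le7\hat\pi_1(0)\,\mathrm E|\theta-\theta'|/\mathrm{AUC}_1$, **uniformly in $s$**. While the number of components stays bounded, the cost grows at most logarithmically in $s$. In contrast, IMH moves with stationary probability $\mathrm{MSW}=O(1/s)$. By (5), its asymptotic variance for any fixed, bounded, nonconstant function of $\theta$ grows at least linearly in $s$.

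## 5 Discussion

The two-interval example supplies both the factors of the general shrinkage kernel and, up to a constant, its spectral gap. For diagnostics, the results suggest reporting $\Delta/\mathrm{AUC}$ and $\Delta/\mathrm{MSW}$ alongside the existing scores. A small value of the first guarantees accurate averages of bounded functions. A large value of the second guarantees that some tail probability is estimated inefficiently.

We have not found the best upper constant in Proposition 4, which lies between 2 and 8. The factorization concerns a fixed univariate region, and our mixing results for the full sampler are bounds. Whether shrinkage on hyperrectangles has a comparable structure remains open.

## A1 Proofs of Propositions in Section 2

Propositions 1, 3 and 5 all come from one identity, which we prove first.

### A1.1 A martingale for the shrinking interval

**Lemma A1.** *Fix a real $\zeta>1$ and let $\Phi(y)=\exp\int_{A\cap(0,y)}ds/(\zeta-s)$. For every $x\in A$,*

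$$\mathrm E_x\left[\frac{\Phi(X_1)}{\zeta-X_1}\right]=\frac{\Phi(1)}{(\zeta-x)\Phi(x)}. \tag{A1}$$

**Proof:** Put $D(y)=(\zeta-y)\Phi(y)$. Both $\Phi$ and $D$ are Lipschitz, and almost everywhere

$$\Phi'(y)=\frac{\Phi(y)}{\zeta-y}\,1\{y\in A\},\qquad D'(y)=-\Phi(y)\,1\{y\notin A\}. \tag{A2}$$

Consider the process that equals $\Phi(L)\Phi(R)/D(x)$ until acceptance and $\Phi(X_1)/(\zeta-X_1)$ from then on. The next candidate is either accepted, rejected on the left, or rejected on the right. By (A2), the conditional expectation of the next value, multiplied by $R-L$, is

$$\{\Phi(R)-\Phi(L)\}+\Phi(R)\frac{D(L)-D(x)}{D(x)}+\Phi(L)\frac{D(x)-D(R)}{D(x)}.$$

This simplifies to

$$\frac{\Phi(R)D(L)-\Phi(L)D(R)}{D(x)}=(R-L)\frac{\Phi(L)\Phi(R)}{D(x)}.$$

The process is thus a bounded martingale. It starts at $\Phi(1)/D(x)$, and $N<\infty$ almost surely, so optional stopping gives (A1). $\square$

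### A1.2 Proof of Proposition 1

For a linear order $\prec$ on $\{1,\ldots,m\}$, define a column vector $u^\prec$ of polynomials by

$$u_j^\prec(\zeta)=\prod_{k\prec j}(\zeta-a_k)\prod_{k\succ j}(\zeta-b_k).$$

Write $u^\uparrow$ for the usual order and $u^\downarrow$ for its reverse. The entries of $u^\uparrow$ are linearly independent, because $u_j^\uparrow(a_i)$ vanishes for $j>i$ and is nonzero for $j=i$. At most one constant matrix can therefore map $u^\uparrow$ to $u^\downarrow$.

*The matrix $P$ does so.* Let $B=\prod_k(\zeta-b_k)$, and note that $\Phi(a_j)=\prod_{k<j}(\zeta-a_k)/(\zeta-b_k)$. By (A2), the average of $\Phi(y)/(\zeta-y)$ over $A_j$ is

$$\frac{\Phi(b_j)-\Phi(a_j)}{w_j}=\frac{\Phi(a_j)}{\zeta-b_j}=\frac{u_j^\uparrow}{B}.$$

Since $D$ is constant on $A_i$, the right side of (A1) for $x\in A_i$ is $\Phi(1)/D(b_i)=u_i^\downarrow/B$. Hence

$$Pu^\uparrow=u^\downarrow \tag{A3}$$

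for $\zeta>1$, and so as an identity of polynomials.

*The product does so.* Suppose $i<j$ and $i$ immediately precedes $j$ in $\prec$. Let $\prec'$ be the order obtained by exchanging them. Only entries $i$ and $j$ change. For a common polynomial factor $C$, they change from

$$C\cdot(\zeta-b_j,\ \zeta-a_i)\quad\text{to}\quad C\cdot(\zeta-a_j,\ \zeta-b_i).$$

The original two entries differ by $C(b_j-a_i)$. Applying $M_{ij}$ therefore adds $Cw_j$ to the first and subtracts $Cw_i$ from the second. Thus $M_{ij}u^\prec=u^{\prec'}$.

A reversal by $\binom m2$ exchanges switches each pair once, from increasing to decreasing order. It follows that $M_{i_nj_n}\cdots M_{i_1j_1}u^\uparrow=u^\downarrow$, so this product equals $P$. The matrices $P$ and $M_{ij}$ are reversible with respect to $(w_1,\ldots,w_m)$, and taking adjoints gives the stated order.

Moving 1 to the end of the list, then moving 2 next to it, and so on, yields (1). The two ways of reversing three labels, applied to $A_i\cup A_j\cup A_k$, yield the Yang–Baxter equation. Finally, $\det M_{ij}=1-(w_i+w_j)/(b_j-a_i)=(a_j-b_i)/(b_j-a_i)$. $\square$

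### A1.3 Proof of Proposition 2

Take a unit-rate Poisson process of points $(z,t)$ in $(0,1)\times(0,\infty)$, with location $z$ and arrival time $t$. Reading the points in time order, and skipping those outside $(L,R)$, realizes the procedure. Call a point *visible from $x$* if no earlier point is located between it and $x$. The candidates are the successive visible points, and the output is the first one located in $A$.

We use the Mecke equation (Last and Penrose, 2017, Theorem 4.1). It says that the expected number of points with a given property is the integral, over $(z,t)$, of the probability that a point added at $(z,t)$ has that property.

*The density and its bounds.* For $x<y$ in $A$, a point added at $(y,t)$ is the output from $x$ exactly when, before time $t$:

- (a) no point arrives in $(x,y)$;
- (b) no point visible from $x$ arrives in $A\cap(0,x)$;
- (c) no point visible from $y$ arrives in $A\cap(y,1)$.

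Here (a) makes visibility from $x$ and from $y$ equivalent before time $t$. The same three events say that a point added at $(x,t)$ is the output from $y$, which proves symmetry. They depend on disjoint strips and are independent. Writing $\alpha(t)$ and $\beta(t)$ for the probabilities of (b) and (c),

$$k_A(x,y)=\int_0^\infty e^{-t(y-x)}\alpha(t)\beta(t)\,dt. \tag{A4}$$

Both (b) and (c) hold if no point arrives in $A\setminus[x,y]$ before $t$. Thus $e^{-t|A\setminus[x,y]|}\le\alpha(t)\beta(t)\le1$, which gives (3).

*The closed form.* Fix $\zeta\in(0,1)$. The successive points visible from $\zeta$ on its left lie at distances $\zeta U_1,\zeta U_1U_2,\ldots$ from it, with $U_l$ independent and uniform on $(0,1)$. Taking logarithms shows that their locations form a Poisson process with intensity $ds/|\zeta-s|$. The same holds independently on the right. For a Borel set $C\subseteq(0,1)$, therefore,

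$$\Pr(\text{no point located in }C\text{ is visible from }\zeta)=\exp\left\{-\int_C\frac{ds}{|\zeta-s|}\right\}. \tag{A5}$$

Now let $\zeta>x$. A point left of $x$ is visible from $\zeta$ exactly when it is visible from $x$ and precedes the first arrival in $(x,\zeta)$. That arrival time is exponential with rate $\zeta-x$ and independent of the points left of $x$. So (A5) gives

$$\int_0^\infty e^{-t(\zeta-x)}\alpha(t)\,dt=\frac1{\zeta-x}\exp\left\{-\int_{A\cap(0,x)}\frac{ds}{\zeta-s}\right\}.$$

By analytic continuation, this holds whenever $\operatorname{Re}\zeta>x$. The reflected formula for $\beta$ holds whenever $\operatorname{Re}\zeta<y$. Plancherel's theorem, applied to $e^{-t(c-x)}\alpha(t)$ and $e^{-t(y-c)}\beta(t)$ on $(0,\infty)$, turns (A4) into (2).

*The cost.* Let $x\in A$ and $z\notin A$. A point added at $(z,t)$ is a rejected candidate from $x$ exactly when (a)–(c) hold for the pair $x,z$, placed in increasing order. These events also say that a point added at $(x,t)$ is the first point in $A$ visible from $z$. Applying the Mecke equation in each variable gives

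$$\int_A\mathrm E_x(N-1)\,dx=\int_{(0,1)\setminus A}\Pr(\text{some point located in }A\text{ is visible from }z)\,dz.$$

Equation (A5) now yields (4). $\square$

## A2 Proofs of Propositions in Section 3

By (3), $k_A\ge1/H$, so $K(x,\cdot)\ge\rho\mu$. The chain is uniformly ergodic, and $\mathcal E(f)\ge\rho\operatorname{Var}f$. This proves the lower bound in Proposition 4.

### A2.1 Proof of Proposition 3

As $\zeta\to\infty$, we have $\Phi(y)=1+|A|r(y)/\zeta+O(\zeta^{-2})$ uniformly in $y$. Comparing coefficients of $\zeta^{-2}$ in (A1) gives

$$\mathrm E_x[X_1+|A|r(X_1)]=x+|A|\{1-r(x)\}.$$

With $G=|A|(r-\frac12)$, this reads $\mathrm E_x[X_1+G(X_1)]=x-G(x)$. Hence $g(x)=\{x+G(x)\}/2$ solves $g-Kg=G$. Uniform ergodicity gives $\sum_{t\ge0}K^tG=g-\mu(g)$, so

$$\sigma^2(G)=2\operatorname{Cov}(G,g)-\operatorname{Var}G=\operatorname{Cov}\{G(X),X\}.$$

Also,

$$\mathrm E|X-X'|=2\,\mathrm E[X\operatorname{sign}(X-X')]=4\,\mathrm E[X\{r(X)-\tfrac12\}].$$

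Thus $\sigma^2(G)=|A|\,\mathrm E|X-X'|/4$. Since $r(X)$ is uniform, $\operatorname{Var}G=|A|^2/12$. Dividing gives $\tau(G)$, which equals $\tau(r)$. $\square$

### A2.2 Proof of Proposition 4

We find a point that the chain rarely crosses by comparing $\mu$ with the semicircle distribution. Let $S$ be the distribution function with density $(2/\pi)\sqrt{1-\xi^2}$ on $[-1,1]$.

**Lemma A2.** *For $-1<z<1$,*

$$J(z):=\iint_{\xi<z<\eta}\frac{dS(\xi)\,dS(\eta)}{\eta-\xi}\le2S(z)\{1-S(z)\}.$$

**Proof:** By symmetry, assume $z\ge0$. Restricting the integral to $\eta-\xi>\varepsilon$ gives

$$\int_z^1\left[\int_{|\eta-\xi|>\varepsilon}\frac{dS(\xi)}{\eta-\xi}\right]dS(\eta),$$

because the added pairs with both coordinates above $z$ cancel. As $\varepsilon\to0$, the bracket converges in $L^2$ to its principal value. This is the classical Hilbert transform of the semicircle density, equal to $2\eta$ on $(-1,1)$. Monotone convergence in the original integral then gives $J(z)=\int_z^12\eta\,dS(\eta)$.

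Concavity of $S$ on $[0,1]$ implies $\eta\le2S(\eta)-1$ there. Hence

$$J(z)\le2\int_z^1(2S-1)\,dS=2S(z)\{1-S(z)\}.\qquad\square$$

Let $a=\inf A$ and $b=\sup A$. The map $T=S^{-1}\circ r$ is continuous and nondecreasing from $[a,b]$ onto $[-1,1]$, and it carries $\mu$ to the semicircle distribution. Fix $c>4/H$. We claim that some $s\in(a,b)$ satisfies

$$T(y)-T(x)\le c(y-x)\quad\text{whenever }a\le x<s<y\le b. \tag{A6}$$

Otherwise, open intervals $(x,y)$ violating this inequality cover $(a,b)$. Any compact subinterval has a finite subcover, and a minimal such subcover contains no point more than twice. The total increase of $T$ is 2, so the compact subinterval has length at most

$$\sum(y-x)\le\frac1c\sum\{T(y)-T(x)\}\le\frac4c.$$

This forces $H\le4/c$, a contradiction.

Take $f=1\{x<s\}$ with $s$ as in (A6). Every point of $A$ is a density point, so $0<r(s)<1$. By (3), (A6) and Lemma A2,

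$$\mathcal E(f)\le|A|\iint_{x<s<y}\frac{\mu(dx)\,\mu(dy)}{y-x}\le c|A|\,J(T(s))\le2c|A|\,r(s)\{1-r(s)\}.$$

The last expression is $2c|A|\operatorname{Var}f$. Letting $c\downarrow4/H$ gives $\operatorname{gap}(K)\le8\rho$. $\square$

### A2.3 Proof of Proposition 5

Multiply (A3) by $\zeta/B$ and put $\varepsilon=1/\zeta$. Expanding logarithms gives

$$\sum_jP(i,j)\exp\left\{\sum_{l\ge1}\frac{\varepsilon^l}{l}e_l^+(j)\right\}=\exp\left\{\sum_{l\ge1}\frac{\varepsilon^l}{l}e_l^-(i)\right\},$$

where

$$e_l^+(j)=b_j^l+\sum_{k<j}(b_k^l-a_k^l),\qquad e_l^-(j)=b_j^l+\sum_{k>j}(b_k^l-a_k^l).$$

Under equal spacing, $b_k^l-a_k^l$ is a polynomial in $k$ with leading term $l\kappa d^lk^{l-1}$. So $e_l^\pm(j)$ is a polynomial with leading term $(1\pm\kappa)(dj)^l$.

The coefficient of $\varepsilon^n$ in each exponential is therefore a polynomial of degree $n$ in the index. Its leading term is the corresponding coefficient of $(1-\varepsilon dj)^{-(1\pm\kappa)}$, namely

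$$\frac{(dj)^n}{n!}\prod_{l=1}^n(l\pm\kappa).$$

By induction on $n$, the matrix $P$ is triangular in the basis $1,j,\ldots,j^{m-1}$. Its diagonal entries are the ratios of these leading terms, which are the stated products. $\square$

## A3 Proof of Proposition 6

At stationarity, two consecutive states have the symmetric joint density

$$q(x,y)=\int_0^{t}k_{A(v)}(x,y)\,dv,\qquad t=\min\{p(x),p(y)\}.$$

Let $\bar w(t)=t^{-1}\int_0^t|A(v)|\,dv$, so that $\mathrm E\,\bar w(p(\psi))=\mathrm{MSW}$. For $t>0$ and $x\ne y$, inequality (3) and Jensen's inequality give

$$\frac{t}{|x-y|+\bar w(t)}\le q(x,y)\le\frac{t}{|x-y|}. \tag{A7}$$

*Part 1.* Let $f_s=1\{\psi<s\}$. By (A7),

$$\int_0^1\mathcal E(f_s)\,ds=\iint_{x<y}(y-x)\,q(x,y)\,dx\,dy\le\frac{\mathrm{MSW}}2,$$

whereas $\int_0^1\operatorname{Var}f_s\,ds=\Delta/2$. Some nonconstant $f_s$ thus has $\mathcal E(f_s)/\operatorname{Var}f_s\le\mathrm{MSW}/\Delta$. This bounds the gap, and taking $f=g=f_s$ in (5) bounds $\tau(f_s)$.

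*Part 2.* Write $\operatorname{Cov}(f,g)=\frac12\iint\{f(x)-f(y)\}\{g(x)-g(y)\}p(x)p(y)\,dx\,dy$. Since $|f(x)-f(y)|\le1$, the Cauchy–Schwarz inequality gives

$$\operatorname{Cov}(f,g)^2\le\frac{\mathcal E(g)}2\;\mathrm E\left[\frac{p(\psi)p(\psi')}{q(\psi,\psi')}\right].$$

We have $p(x)p(y)/t\le1/\mathrm{AUC}$ and $\bar w(t)\le\bar w(p(x))+\bar w(p(y))$. By (A7), the expectation is at most $(\Delta+2\,\mathrm{MSW})/\mathrm{AUC}$. Equation (5) gives the first variance bound.

Independent uniform draws from any region $A$ satisfy

$$\mathrm E|X-X'|\ge|A|\,\mathrm E|r(X)-r(X')|=\frac{|A|}3.$$

Given $V$, the state $\psi$ is uniform on $A(V)$. The law of total variance therefore gives

$$\Delta=2\int_0^1\operatorname{Var}f_s\,ds\ge\mathrm E\left[2\int_0^1\operatorname{Var}(f_s\mid V)\,ds\right]\ge\frac{\mathrm E|A(V)|}3=\frac{\mathrm{MSW}}3.$$

*Part 3.* Suppose $A$ has at most $m$ components. For $z$ outside a component $A_i=(a_i,b_i)$,

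$$1-\exp\left\{-\int_{A_i}\frac{ds}{|z-s|}\right\}=\frac{w_i}{w_i+\operatorname{dist}(z,A_i)}.$$

Its integral over $(0,1)\setminus A_i$ is at most $2w_i\log(1/w_i)$. Equation (4), subadditivity of $1-e^{-u}$, and Jensen's inequality give

$$\mathrm EN\le1+2\sum_i\frac{w_i}{|A|}\log\frac1{w_i}\le1+2\log\frac m{|A|}.$$

Finally, $V$ has density $|A(v)|$ on $(0,\sup p)$, so $\mathrm E[1/|A(V)|]=1/\mathrm{AUC}$. Averaging the last display over $A=A(V)$ and applying Jensen's inequality again completes the proof. $\square$
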